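# SUBJECTIVE CARTELS WITH NO OBJECTIVE COUNTERPART

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer assert that, in a repeated Cournot game with integer quantities and known demand, every subjective equilibrium plays like an objective correlated equilibrium. We show that this is false with three firms, and that with many firms the discrepancy can amount to almost the entire monopoly profit.

For every discount factor $\lambda$ and every sufficiently large number of firms $n$, we construct a demand function, tailored to $\lambda$ and $n$, under which a subjective Nash equilibrium earns at least $1-1/n$ of the monopoly profit. Every correlated equilibrium, with messages sent before play, earns a fraction that is exponentially small in $n$. In contrast, if $n\le 1/(1-\lambda)$, a Nash equilibrium always earns at least half of the monopoly profit. The assertion becomes true if the correlation device may send messages in every period.

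## 1. Introduction

At a subjective equilibrium each player optimizes against a conjecture that his own observations confirm. Conjectures about unused actions may be wrong, so subjective equilibria can differ from objective ones. It is therefore important to know how much knowledge of the environment removes the difference.

Kalai and Lehrer (1993b, Example 5.2) offer an answer for oligopoly. Firms repeatedly choose quantities of one good, observe the price, and know the deterministic demand function. Each firm can then recover its rivals' total output and compute the current profit from any quantity. Kalai and Lehrer conclude that every subjective correlated equilibrium induces the same distribution of play as some objective correlated equilibrium. (We refer throughout to their discussion paper. The journal version appeared in 1995.)

Their argument has the firms flood the market after every history of probability zero. But a history may have probability zero for a deviator and positive probability for each of his rivals. We show that no other choice of punishments or of initial messages repairs the argument, and we measure how large the failure can be.

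Our main result, Theorem 4.1, applies when $n$ is large, $\lambda\ge 1/n$ and $(1-\lambda)n\ge 2000$. It gives a market with monopoly profit $M$ in which a stationary subjective Nash equilibrium earns at least $(1-1/n)M$, while every correlated equilibrium earns at most

$$n^{C}e^{-(1-\lambda)n/1000}M$$

for an absolute constant $C$. The subjective firms know the whole game, and their forecasts are exactly right from the first period. Each is wrong only about its rivals' strategies, and so about whether a rival would notice if it cheated.

The number of firms needed is optimal up to a logarithmic factor. The ratio of subjective to objective profit can be arbitrarily large once $(1-\lambda)n$ exceeds a large multiple of $\log n$. When $(1-\lambda)n\le1$, the best subjective profit is at most twice the best objective one (Proposition 5.2). We also show that the original conclusion holds, without initial correlation, when there are two firms or only one firm randomizes. It holds in general if the device may speak in every period (Proposition 5.1).

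Under perfect monitoring, the coincidence of subjective and objective play is due to Kalai and Lehrer (1993a). Fudenberg and Levine (1993) explain how self-confirming and Nash play can differ in extensive games, and stress the role of identifying deviators. The Cournot example was proposed as a case of imperfect monitoring in which the difference disappears. We know of no earlier counterexample to it.

Our bound on objective profits resembles the anti-folk theorems of Green (1980), Sabourian (1990), and Pai, Roth and Ullman (2014). Those results require that one player have little effect on the distribution of signals. Here the price reveals total output exactly, and any noise must be produced by the firms themselves. Maiti, Liu, Jamieson and Ratliff (2026) obtain exponentially small profits for coarse correlated equilibria of a static Bertrand game.

That randomization and withheld information can help a cartel is known from Bernheim and Madsen (2017) and Ortner, Sugaya and Wolitzky (2024). Sugaya and Wolitzky (2017, 2018) bound payoffs at a fixed discount factor by means of mediated play. Such a bound cannot give our result, since a mediator can implement our cartel. Our technique of summing incentive constraints over a family of deviations comes from Hart and Schmeidler (1989) and Nau and McCardle (1990).

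## 2. Examples and Intuition

**Example 2.1 (Three Firms):** Let the discount factor be $1/4$ and the marginal cost be $1$. Price minus cost depends on total output $Q$ as follows.

| $Q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|---|
| margin | 46 | 45 | 44 | 43 | 10 | 9 | 8 | 7 | 2 | $9/Q-1$ |

In every period each firm independently produces 1 or 2, with equal probabilities. Its rivals' total $X$ is then 2, 3 or 4, with probabilities $1/4,1/2,1/4$. The quantities $1,2,3,4$ have expected profits $18,18,24,24$, and all others yield less than 24. The present value of conforming is $18/(3/4)=24$.

Each firm believes that one rival always produces 1 and that the other does all the randomizing. The second rival could then infer the firm's output from the price, and is believed to flood the market if that output is not 1 or 2. Conforming is optimal against this belief, and the belief is confirmed. So this is a subjective Nash equilibrium.

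Suppose that a correlated equilibrium has the same distribution of play. Condition on a firm's initial message and first quantity. Its conditional present value is at least the conditional expected profit from producing 3 once, and at least that from producing 4 once. All three random variables have mean 24, so they are equal almost surely.

Against $X=2,3,4$, the profit from 4 exceeds the profit from 3 by $5,4,-13$, respectively. Hence the firm almost surely assigns positive conditional probability to $X=4$. After observing $X=4$, it must therefore produce 1 or 2 in the second period.

Now let firm 3 begin by producing 3, which yields 24 in expectation. With probability $1/4$ both rivals produce 1, and firm 3 learns this from the price. Each rival sees $X=4$ and goes on to produce 1 or 2. In that event firm 3 earns at least 9 by producing 1 in the second period. Producing nothing otherwise, it obtains at least $24+9/16$, a contradiction.

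The example has three ingredients. First, several equally attractive deviations force the firms to remain ignorant, because information would make one of those deviations profitable. Second, an ignorant firm cannot distinguish one rival's cheating from two rivals' permitted increases. Third, a cheater who escapes immediate detection can take a second profit.

The example excludes only one distribution of play. In Section 4 we use the same ingredients to exclude every distribution with a non-negligible profit.

## 3. Subjective Equilibria of the Cournot Game

### 3.1 The Repeated Game

There are $n\ge2$ firms. In each period $t=1,2,\dots$ they choose nonnegative integer quantities $q_i^t$, with total $Q^t$. A *market* consists of a strictly decreasing, nonnegative inverse demand $D$ and a marginal cost $K>0$, with $D(1)>K>D(L)$ for some $L$. Write

$$m(Q)=D(Q)-K,\qquad \pi(q,X)=q\,m(q+X),\qquad R(Q)=Q\,m(Q),\qquad M=\max_Q R(Q).$$

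Thus $\pi(q,X)$ is the profit from $q$ when the rivals produce $X$ in total, and $M$ is the monopoly profit. To *flood* is to produce $L$ in every remaining period.

Each firm observes its own quantity and the price. The firms have a common discount factor $\lambda\in(0,1)$, and we put $\tau=1/(1-\lambda)$. The *industry profit* of a strategy vector is $(1-\lambda)\sum_t\lambda^{t-1}E[R(Q^t)]$, which is at most $M$.

A *correlated equilibrium* is a Nash equilibrium of the game in which a device sends private messages before the first period. Our negative results allow arbitrary message spaces. Two strategy vectors *play alike* if they induce the same distribution of quantities and prices.

### 3.2 Subjective Equilibrium

An environment response function $\tilde e_i$ specifies a distribution of the price for each private history and quantity of firm $i$. The firm *knows the demand* if, at each history, there is one distribution of $X$ such that the price after every quantity $q$ is distributed as $D(q+X)$. It *knows the game* if $\tilde e_i$ is induced, in the true game, by some vector of rivals' strategies. Knowing the game implies knowing the demand.

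**Definition 3.1 (Kalai and Lehrer):** Strategies $f$ and beliefs $\tilde e$ form a *subjective Nash equilibrium* if two conditions hold for every $i$.

1. Subjective optimization: $f_i$ is optimal against $\tilde e_i$.
2. Belief confirmation: $(f_i,\tilde e_i)$ and $f$ induce the same distribution of $i$'s quantities and prices.

A *subjective correlated equilibrium* adds a device with countably many initial messages, and imposes both conditions given each message.

**Lemma 3.1:** Suppose that in every period each firm independently produces $c+1$ with probability $\eta$ and $c$ otherwise. Let $\bar\pi(q)$ be the expected profit from $q$ against this behavior. If

$$\bar\pi(c)=\bar\pi(c+1)=v\quad\text{and}\quad\bar\pi(q)\le\tau v\ \text{ for all }q,$$

then these strategies form a subjective Nash equilibrium in which every firm knows the game.

**Proof:** Let firm $i$ conjecture that $n-2$ rivals always produce $c$. The remaining rival produces $c$ plus a fresh binomial$(n-1,\eta)$ variable in each period. He infers $q_i$ from the price and floods after any $q_i\notin\{c,c+1\}$.

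Along the play, this conjecture gives the correct distribution of the rivals' totals. Under it, each period in $\{c,c+1\}$ yields $v$. The first period outside this set yields at most $\tau v$, and later periods yield at most zero. So no strategy yields more than $\tau v$. //

## 4. Divergence of Subjective and Objective Equilibria

**Theorem 4.1:** There are absolute constants $C$ and $n_0$ with the following property. If $n\ge n_0$, $\lambda\ge1/n$ and $(1-\lambda)n\ge2000$, then there is a market in which:

1. a symmetric stationary subjective Nash equilibrium, with every firm knowing the game, has industry profit at least $(1-1/n)M$;
2. every correlated equilibrium has industry profit at most $n^Ce^{-(1-\lambda)n/1000}M$.

The proof occupies the rest of this section. Throughout, $n$ is large, and all asymptotic estimates are uniform in $\lambda$.

### 4.1 The Market

Put

$$c=n^3,\qquad Z=1000\lceil\tau\rceil c,\qquad \theta=3/c^2,\qquad \delta=n^{-9},\qquad \eta=n^{-11},\qquad \epsilon=n^2e^{-n/(1000\tau)}.$$

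Since $\tau\le n/2000$, we have $1000\tau c\le Z\le n^4$. Let $p_0,\dots,p_{n-1}$ be the binomial$(n-1,\eta)$ probabilities. Then $1-p_0\le n\eta$ and $p_2\ge\eta^2$. Write

$$\varphi(q)=\pi(q,(n-1)c),\qquad \bar\pi(q)=\sum_y p_y\,\pi(q,(n-1)c+y).$$

The cost $K>0$ is chosen last. We require $4nZK\le\epsilon$, together with finitely many other smallness conditions noted below.

*The cartel range.* For a parameter $s\in[0,2/c]$, let $g(y)=1-sy+\theta y(y-1)$. For $0\le Y\le n$, define $m(nc+Y)$ by

$$\tau R(nc+Y)=(n-Y)g(Y)+Yg(Y-1)=n-s(n-1)Y+\theta(n-2)Y(Y-1).\tag{1}$$

Then $\tau\varphi(c)=1$, and

$$\tau\varphi(c+1)-1=\frac{(n-1)(1-s(c+1))}{nc+1},$$

$$\tau\varphi(c+2)-1=\frac{2(n-1)(1-s(c+2))+2\theta(n-2)(c+2)}{nc+2}.$$

The profits entering $\bar\pi(c)$ and $\bar\pi(c+1)$ are determined by (1) and lie in $[0,2/\tau]$. So $\tau(\bar\pi(c+1)-\bar\pi(c))$ differs from the first fraction by at most $4n\eta$. It is affine in $s$, and therefore vanishes at some $s=1/(c+1)+O(n^{-10})$. Fix this $s$. The second fraction is then $(4+o(1))/c^2$. Hence

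$$\bar\pi(c)=\bar\pi(c+1),\qquad \varphi(c+2)\ge1-\lambda+n^{-7}.\tag{2}$$

Let $T=\sum_yp_yg(y)$. Since $g$ is positive and decreasing on $\{0,\dots,n\}$, we have $1-n\eta\le T\le1$.

*The temptation blocks.* For $j=0,\dots,n-1$, put $Z_j=(1+j/n)Z$ and define

$$g_j(y)=g(y)+\delta(\mathbf 1_{\{y=j\}}-p_j)\quad(0\le y<n),\qquad g_j(n)=g(n),$$

$$g_j(-u)=g_j(0)(1+u/Z_j)+u\delta\quad(1\le u\le n).$$

Set

$$m((n-1)c+Z_j+y)=g_j(y)/Z_j\qquad(|y|\le n).\tag{3}$$

Thus $g_j(y)$ is the profit from $Z_j$ when the rivals produce $(n-1)c+y$. We have $g_j(y)=1+O(n^{-2})$, and

$$\frac1n\sum_jg_j(y)=g(y)\quad(0\le y\le n),\qquad \sum_yp_yg_j(y)=T,\tag{4}$$

$$g_j(y-1)-g_j(y)\ge g_j(0)/Z_j+\delta\qquad(-n<y\le n).\tag{5}$$

For $y\le0$, (5) is an equality. For $y\ge1$, its left side is $(1+o(1))/c$, which suffices.

*The tail.* For $x\ge2Z$, put $D((n-1)c+x)=(1-1/Z)^x/Z$.

*Other totals.* Call the totals treated so far *designated*. For any other $Q$, let $Q^+$ be the next designated total and put $m(Q)=m(Q^+)+(Q^+-Q)K$. Outside the tail, put $D=m+K$.

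This demand is strictly decreasing when $K$ is small. It decreases within the cartel range, within each block, and within the tail. The margin is $(1+o(1))/(\tau c)$ in the cartel range and $(1+O(n^{-2}))/Z_j$ in block $j$. Moreover $Z_{j+1}/Z_j\ge1+1/(2n)$, and the tail starts below $e^{-2}/Z$.

### 4.2 The Subjective Cartel

We first show that $\varphi(q)\le1-\delta$ unless $q$ is one of the $Z_j$. When $(n-1)c+q$ is designated, the stronger bound $1-2\delta$ follows from

$$\begin{aligned}
\varphi(c+Y)&\le(1-\lambda)(1+n^{-2})&&(0\le Y\le n),\\
\varphi(Z_j+y)&\le(1+y/Z)(1+\delta-y/(2c))&&(1\le y\le n),\\
\varphi(Z_j-u)&\le1+(u+1)\delta-u^2/(4n^8)&&(1\le u\le n),\\
\varphi(x)&\le(x/Z)e^{-x/Z}\le2e^{-2}&&(x\ge2Z).
\end{aligned}$$

For any other total, the next designated total is not the center of a block. So the bound $1-\delta$ follows when $K$ is small.

Since $m$ decreases, $\bar\pi(q)\le\varphi(q)\le T$ whenever $q$ is not one of the $Z_j$. Also $\bar\pi(Z_j)=T$ by (4).

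Let the firms randomize as in Lemma 3.1, and let $v$ be the common value of $\bar\pi(c)$ and $\bar\pi(c+1)$. Put $y_i=q_i-c$ and $Y=\sum_iy_i$. Equation (1) says that $\tau R(Q)=\sum_ig(Y-y_i)$. Taking expectations gives $\tau v=T$. Lemma 3.1 therefore yields a subjective Nash equilibrium with industry profit $nT/\tau$.

Finally, $M=R(nc)=n/\tau$. Indeed, $R(Q)\le n/\tau$ in the cartel range by (1), and below that range when $K$ is small. Above it, $m(Q)\le1.1/Z$, so

$$R(Q)=(n-1)c\,m(Q)+\varphi(Q-(n-1)c)\le\frac{1.1\,n}{1000\tau}+2<\frac n\tau.$$

Since $T\ge1-1/n$, this proves part 1.

### 4.3 A Family of Deviations

For a quantity $q$, let

$$u(q)=\min\{\max\{q-c,0\},n\},\qquad d_j(q)=q+Z_j-c-u(q).$$

Then $d_j(c)=d_j(c+1)=Z_j$, and always $q+Z/2\le d_j(q)\le q+2Z$. For a vector $\mathbf q$ with total $Q$, define

$$F(\mathbf q)=\frac1n\sum_j\sum_i\pi(d_j(q_i),Q-q_i),\qquad \rho(Q)=\max_{Q'\ge Q}Q'D(Q').$$

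Thus $\rho(Q)$ bounds the revenue that any firm can obtain without reducing its output. For small $K$, we have $\rho\le2n$. Let $B=\{c,c+1\}^n$.

**Lemma 4.1:** For every vector $\mathbf q$,

$$F(\mathbf q)\ge\tau R(Q)+n^{-11}\rho(Q)\mathbf 1_{\{\mathbf q\notin B\}}-\epsilon.$$

**Proof:** Put $y_i=q_i-c$, $Y=\sum_iy_i$, $u_i=u(q_i)$ and $U=\sum_iu_i$. Then

$$\pi(d_j(q_i),Q-q_i)=(Z_j+y_i-u_i)\,m((n-1)c+Z_j+Y-u_i).\tag{6}$$

If $\mathbf q\in B$, then (1), (3) and (4) give $F=\tau R$. Assume from now on that $\mathbf q\notin B$. In the first two cases we show that $F-\tau R\ge\delta$, which suffices because $\rho\le2n$.

*Case 1: $0\le Y\le n$.* By (3), expression (6) is at least

$$g_j(Y-u_i)+(y_i-u_i)g_j(Y)/Z_j.$$

Here we use that $g_j$ decreases, and that $y_i<u_i$ implies $u_i=0$.

We have $U\ge Y$, since either every $u_i\ge y_i$ or some $u_i=n$. Choose integers $0\le b_i\le u_i$ with sum $Y$. By (5) and $g_j(Y)\le g_j(0)$, the sum of (6) over $i$ is at least $\sum_ig_j(Y-b_i)+\delta(U-Y)$. Averaging over $j$ and expanding the quadratic $g$ gives

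$$F(\mathbf q)-\tau R(Q)\ge\delta(U-Y)+\theta\sum_ib_i(b_i-1).$$

If the right side were zero, every $u_i=b_i$ would be 0 or 1. We would then have $y_i\le u_i$ for all $i$, with equal sums, and so $\mathbf q\in B$. Hence the right side is at least $\min\{\delta,2\theta\}=\delta$.

*Case 2: $Y<0$.* Since $m$ decreases, (6) is at least

$$g_j(0)\Big(1+\frac{y_i-u_i}{Z_j}\Big)\Big(1+\frac{u_i}{Z_j}\Big)\ge g_j(0)\Big(1+\frac{y_i}{Z_j}\Big),$$

where we use $(y_i-u_i)u_i\ge0$. Thus $F\ge n-|Y|/Z$. On the other hand, $\tau R(Q)=n-|Y|/c+\tau Q|Y|K$. The difference exceeds $\delta$ when $K$ is small.

For the remaining cases put $\bar Q=nZ/(500\tau)$. Since $\bar Q\ge2nc$ and $\bar Q\ge4Z$, we have $\bar Q-(n-1)c\ge\bar Q/2\ge2Z$. For $Q$ in the tail, the inequality $k(1-1/Z)^k\le Z$ gives

$$\rho(Q)\le(Q+Z)D(Q).\tag{7}$$

*Case 3: $nc+n<Q\le\bar Q$.* Take $K$ small enough that $m\ge D/2$ at all totals up to $\bar Q+2Z$. Then $m(Q+2Z)\ge m(Q)/125$. Indeed, if $Q$ is in the tail, the ratio of these margins is at least $(1-1/Z)^{2Z}/2$. Otherwise $m(Q)\le1.1/Z$ and $m(Q+2Z)\ge(1-1/Z)^{4Z}/(2Z)$.

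Each deviation produces at least $Z/2$, so $F\ge nZ\,m(Q)/250$. Also $\tau R(Q)\le nZ\,m(Q)/500$. Applying (7) at $Q$, or at the start of the tail if that is larger, gives $\rho(Q)\le(\bar Q+Z)D(Q)\le nZ\,m(Q)$. Hence $F-\tau R\ge\rho(Q)/500$.

*Case 4: $Q>\bar Q$.* By (7),

$$\rho(Q)\le\rho(\lceil\bar Q\rceil)\le ne^{-\bar Q/(2Z)}=\epsilon/n.$$

Revenues are nonnegative, so $F\ge-K(Q+2nZ)$. Also $\tau R(Q)\le\tau\rho(Q)-KQ$. Therefore

$$F-\tau R-\rho\ge-2nZK-(\tau+1)\epsilon/n\ge-\epsilon.\qquad//$$

### 4.4 The Correlated Equilibria

Fix a correlated equilibrium. By adding each firm's private randomization to its message, we may assume that the strategies are pure.

Write $a\lesssim b$ if $a\le b+n^{O(1)}\epsilon$, where the exponent is an absolute constant. Write $a\approx b$ if this holds in both directions. We must show that the industry profit is $\lesssim0$.

Let $\mathcal I_i^t$ be the $\sigma$-field generated by firm $i$'s message and the prices before $t$. It determines $q_i^t$. Put

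$$X_i^t=Q^t-q_i^t,\qquad Y_{-i}^t=X_i^t-(n-1)c,\qquad B_t=\{\mathbf q^t\in B\}.$$

Let $V_i^t$ be the conditional expectation, given $\mathcal I_i^t$, of firm $i$'s profits from $t$ on, discounted to $t$. Profits are bounded above and equilibrium payoffs are nonnegative, so each period's profit is integrable.

A firm may deviate once and then produce nothing. Hence, for every $\mathcal I_i^t$-measurable quantity $d$,

$$V_i^t\ge E[\pi(d,X_i^t)\mid\mathcal I_i^t]\quad\text{almost surely}.\tag{8}$$

Denote the right side by $G_{ij}^t$ when $d=d_j(q_i^t)$. We will also use the fact that, for quantities $a,b$ between $q_i^t$ and $q_i^t+2Z$,

$$\pi(a,X_i^t)\le\rho(Q^t),\qquad|\pi(a,X_i^t)-\pi(b,X_i^t)|\le\rho(Q^t)+\epsilon.\tag{9}$$

*Step 1: The constraints almost bind in two consecutive periods.* Let $W_t=\sum_iE[V_i^t]$. Then $0\le W_t\le\tau M$ and $W_t=E[R(Q^t)]+\lambda W_{t+1}$. Define

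$$S_t=\frac1n\sum_{i,j}E[V_i^t-G_{ij}^t]+n^{-11}E[\rho(Q^t);B_t^c].$$

Every term is nonnegative, and the first sum, with its factor $1/n$, equals $W_t-E[F(\mathbf q^t)]$. By Lemma 4.1,

$$0\le S_t\le W_t-\tau E[R(Q^t)]+\epsilon=(\tau-1)(W_{t+1}-W_t)+\epsilon.$$

Fix $t$ with $W_t\ge\sup_kW_k-\epsilon$. Adding the inequalities for $t$ and $t+1$ gives $S_t+S_{t+1}\le(\tau+1)\epsilon$. Thus, for $k\in\{t,t+1\}$ and all $i,j$,

$$E|V_i^k-G_{ij}^k|\approx0,\qquad E[\rho(Q^k);B_k^c]\approx0.\tag{10}$$

Since $\tau-1\ge1/n$, we also have $W_{t+1}\gtrsim W_t$.

*Step 2: The firms must be ignorant.* Let $k\in\{t,t+1\}$ and $A\in\mathcal I_i^k$. By (10), for every $j$,

$$E[V_i^k;A]\approx E[\pi(d_j(q_i^k),X_i^k);A].\tag{11}$$

Subtract from (11) its average over $j$. Outside $B_k$, the contribution is $\approx0$ by (9) and (10). On $B_k$, the integrand becomes $g_j(Y_{-i}^k)-g(Y_{-i}^k)$. Dividing by $\delta$, we obtain

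$$P(A\cap B_k\cap\{Y_{-i}^k=j\})\approx p_j\,P(A\cap B_k).\tag{12}$$

It follows that

$$E[V_i^k;A]\approx T\,P(A\cap B_k).\tag{13}$$

For the upper bound, use (11) with $j=0$. The contribution of $B_k$ is $\approx T\,P(A\cap B_k)$ by (4) and (12). The remaining contribution is $\lesssim0$ by (9) and (10). For the lower bound, use (8) with the constant quantity $Z_0$. It gives the same profit on $B_k$, and at least $-\epsilon$ elsewhere.

*Step 3: The cartel neither forms nor dissolves between the two periods.* Let $A_i=\{q_i^t\notin\{c,c+1\}\}$. This event lies in $\mathcal I_i^t$ and is disjoint from $B_t$. By (9), (10) and (11),

$$\lambda E[V_i^{t+1};A_i]=E[V_i^t-\pi(q_i^t,X_i^t);A_i]\approx E[\pi(d_0(q_i^t),X_i^t)-\pi(q_i^t,X_i^t);A_i]\approx0.$$

As $\lambda\ge1/n$, (13) gives $P(A_i\cap B_{t+1})\approx0$. Summing over $i$ gives $P(B_{t+1}\setminus B_t)\approx0$.

Moreover, (13) gives $W_k\approx nT\,P(B_k)$ for $k=t,t+1$. So $P(B_{t+1})\gtrsim P(B_t)$ by Step 1. Consequently,

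$$P(B_t\,\triangle\,B_{t+1})\approx0.\tag{14}$$

*Step 4: Two extra units provoke almost no response.* Put $w=P(B_t)$ and $J=\{Q^t=nc+2\}$. On $J\cap B_t$, exactly $n-2$ firms have $Y_{-i}^t=2$. Hence (12) and (14) give

$$P(J\cap B_{t+1})\approx P(J\cap B_t)\lesssim2p_2w.$$

For $i\ne1$, let $H_i$ be the event that $q_i^t=c$ and that firm $i$'s strategy would prescribe a quantity other than $c$ at $t+1$ if the total at $t$ were $nc+2$. Then $H_i\in\mathcal I_i^t$, while $J\in\mathcal I_1^{t+1}$. Applying (12) in both periods, together with (14), we get

$$\begin{aligned}
p_2P(H_i\cap B_t)&\approx P(H_i\cap B_t\cap\{Y_{-i}^t=2\})\\
&\lesssim P(J\cap B_{t+1}\cap\{Y_{-1}^{t+1}\ne0\})\\
&\approx(1-p_0)P(J\cap B_{t+1})\ \lesssim\ 2n\eta\,p_2w.
\end{aligned}$$

Since $p_2\ge n^{-22}$, it follows that $P(H_i\cap B_t)\lesssim2n\eta w$. By (12), the event

$$\Gamma=\big(B_t\cap\{Y_{-1}^t=0\}\big)\setminus\bigcup_{i\ne1}H_i$$

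therefore satisfies $P(\Gamma)\gtrsim(1-3n^2\eta)w=(1-3n^{-9})w$.

*Step 5: A firm can cheat twice.* Let firm 1 conform before $t$, produce $c+2$ at $t$, produce $Z_0$ at $t+1$, and produce nothing afterwards.

For message vectors in $\Gamma$, all its rivals produce $c$ in both periods. By (2) and $g_0(0)\ge1$, its profit discounted to $t$ is then

$$\varphi(c+2)+\lambda g_0(0)\ge1+n^{-7}.$$

For other message vectors this profit is at least $-2ZK\ge-\epsilon$. The deviation is not profitable, so

$$(1+n^{-7})(1-3n^{-9})w\lesssim E[V_1^t]\approx Tw\le w.$$

Hence $w\approx0$, and $W_1\le W_t+\epsilon\approx nTw\approx0$. The industry profit is $(1-\lambda)W_1$, and $M\ge1$. This proves part 2 and completes the proof of Theorem 4.1. //

**Remark 4.1 (Dependence on the Discount Factor):** Keep the market fixed, and raise the discount factor to $\lambda'\le\lambda+\delta$. Put $\tau'=1/(1-\lambda')$. Part 1 remains true. Lemma 4.1 holds for $\tau'$ with $\epsilon$ increased by $(\tau'-\tau)M$. Section 4.4 then bounds objective profit by

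$$n^{O(1)}\big(e^{-(1-\lambda)n/1000}+\lambda'-\lambda\big)M.$$

So the separation holds on an interval of discount factors. The interval is short. At $\lambda'=\lambda+\delta$, the constant vector $(c,\dots,c)$ is sustained by flooding, because $\varphi\le1+\delta$. The theorem is a worst-case statement about exact equilibria.

**Remark 4.2 (Rational Prices):** Kalai and Lehrer take prices to be rational. Ours are rational whenever $\lambda$ and $K$ are. For irrational $\lambda$, construct the market for a sufficiently close rational number below $\lambda$ and apply Remark 4.1.

## 5. When the Two Notions Agree

We first record what remains true of the original assertion. An *extensive-form correlated equilibrium*, in the sense of Forges (1986), uses a device that sends private messages in every period but observes nothing about the play. The proof below adapts the flooding construction of Kalai and Lehrer.

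**Proposition 5.1:** Let $(f,\tilde e)$ be a subjective correlated equilibrium in which every firm knows the demand.

1. If there are no initial messages, and either $n=2$ or at most one firm randomizes, then $f$ plays like a Nash equilibrium.
2. In all cases, $f$ plays like an extensive-form correlated equilibrium.

**Proof:** Call a strategy of firm $i$ a *departure* if it uses quantities in the support of $f_i$ until some possibly random or infinite time, then chooses one arbitrary quantity, and then produces nothing.

Up to and including that choice, the firm acts at histories with positive probability under $f$. At such histories, belief confirmation and knowledge of the demand imply that its forecast of the rivals' total is correct. A departure thus has the same payoff against $\tilde e_i$ as against $f_{-i}$. So no departure is objectively profitable.

For part 1, modify $f$ so that each firm floods after any private history of probability zero. This leaves the play unchanged. We claim that the first choice by firm $i$ outside the support of $f_i$ gives some rival such a history.

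If $n=2$, the rival infers all of $i$'s quantities, and the claim follows. Otherwise, let $k$ be a firm such that all the others use pure strategies. Along the play, past prices determine all past quantities, and the current quantities of all firms except $k$. If $i\ne k$, firm $k$ therefore sees an impossible total for its rivals. If $i=k$, every rival sees an impossible price. This proves the claim.

After that choice firm $i$ earns at most zero. So every deviation pays at most as much as some departure.

For part 2, let the device simulate a whole play of $f$. It first gives each firm its simulated initial message. In each period it tells the firm its simulated quantity, together with the previous period's simulated price. Firms obey as long as the actual and simulated prices agree, and flood otherwise.

Until it disobeys, a firm has exactly the information it would have under $f$ after drawing its quantity. Its first disobedience changes the price and causes flooding. Again, every deviation pays at most as much as some departure. //

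Thus three firms, as in Example 2.1, is the smallest number for which a subjective Nash equilibrium can give a counterexample. The proposition also shows that, in the markets of Theorem 4.1, a device that speaks in every period can earn the industry almost the monopoly profit. A device that speaks only at the start is subject to the bound in part 2 of the theorem.

Finally, a large loss of profit requires more than $1/(1-\lambda)$ firms.

**Proposition 5.2:** If $(1-\lambda)n\le1$, then every market has a pure Nash equilibrium with industry profit at least $M/2$.

**Proof:** Put $\psi(1)=m(1)/2$ and $\psi(Q)=(Q-1)m(Q)$ for $Q\ge2$. Let $Q$ maximize $\psi$. Wherever the margin is positive we have $R/2\le\psi\le R$. Hence $R(Q)\ge\psi(Q)\ge M/2$.

Let the industry produce $Q$ units in each period, assigning successive units to the firms in cyclic order, within and across periods. Any unexpected price causes flooding.

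At any date, the firms' continuation values sum to $\tau R(Q)\ge nR(Q)$. The firm next in line has the largest value, which is therefore at least $R(Q)$. The firm last in line has the smallest. Its $l$-th unit comes no later than the first firm's $(l+1)$-st unit, so its value is at least $R(Q)-m(Q)$. This equals $\psi(Q)$ if $Q\ge2$.

If $Q=1$, the smallest value is $m(1)\lambda^{n-1}/(1-\lambda^n)$. This is at least $\psi(1)$ because $\lambda^{n-1}(2+\lambda)\ge1$ for $\lambda\ge1-1/n$. The last inequality is checked directly for $n=2,3$, and for $n\ge4$ its left side is at least $2.75/e$.

So every continuation value is at least $\psi(Q)$. A deviator who faces positive rival output and brings the total to $Q'$ earns at most $\max\{0,(Q'-1)m(Q')\}\le\psi(Q)$, and at most zero afterwards. Rival output is zero only if $Q=1$ and it is the deviator's turn. His continuation value is then at least $m(1)=2\psi(1)\ge M$. No deviation is profitable. //

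We do not know whether the logarithmic factor between Proposition 5.2 and Theorem 4.1 can be removed, or whether the ratio of subjective to objective profit can grow faster than exponentially in $n$.

## References

Bernheim, B. D. and E. Madsen (2017), "Price Cutting and Business Stealing in Imperfect Cartels," *American Economic Review*, 107, 387-424.

Forges, F. (1986), "An Approach to Communication Equilibria," *Econometrica*, 54, 1375-1385.

Fudenberg, D. and D. Levine (1993), "Self-Confirming Equilibrium," *Econometrica*, 61, 523-545.

Green, E. J. (1980), "Noncooperative Price Taking in Large Dynamic Markets," *Journal of Economic Theory*, 22, 155-182.

Hart, S. and D. Schmeidler (1989), "Existence of Correlated Equilibria," *Mathematics of Operations Research*, 14, 18-25.

Kalai, E. and E. Lehrer (1993a), "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231-1240.

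Kalai, E. and E. Lehrer (1993b), "Subjective Games and Equilibria: I," Discussion Paper No. 1077, Northwestern University. Journal version: *Games and Economic Behavior*, 8 (1995), 123-163.

Maiti, A., J. Liu, K. Jamieson and L. J. Ratliff (2026), "Revisiting the Bertrand Paradox via Equilibrium Analysis of No-regret Learners," arXiv:2602.21620.

Nau, R. F. and K. F. McCardle (1990), "Coherent Behavior in Noncooperative Games," *Journal of Economic Theory*, 50, 424-444.

Ortner, J., T. Sugaya and A. Wolitzky (2024), "Mediated Collusion," *Journal of Political Economy*, 132, 1247-1289.

Pai, M. M., A. Roth and J. Ullman (2014), "An Anti-Folk Theorem for Large Repeated Games with Imperfect Monitoring," arXiv:1402.2801.

Sabourian, H. (1990), "Anonymous Repeated Games with a Large Number of Players and Random Outcomes," *Journal of Economic Theory*, 51, 92-110.

Sugaya, T. and A. Wolitzky (2017), "Bounding Equilibrium Payoffs in Repeated Games with Private Monitoring," *Theoretical Economics*, 12, 691-729.

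Sugaya, T. and A. Wolitzky (2018), "Bounding Payoffs in Repeated Games with Private Monitoring: n-Player Games," *Journal of Economic Theory*, 175, 58-87.
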